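# Averaged nonlinear projections and the minimax rate of nonsmooth convex optimization over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a subgradient method that queries an average of nonlinear projections, taken with respect to a log-concave measure. Its efficiency estimate contains the Beck–Teboulle estimate for mirror descent as a special case, and it replaces the initial Bregman distance by a quantity that can be smaller in order. For convex functions that are $L$-Lipschitz in the $\ell_1$ norm on the unit simplex of $\mathbb R^n$, the error after $k\le n$ oracle calls is at most $L(\sqrt{2\ln(n/k)}+7)/\sqrt k$, whereas the entropic mirror descent bound is $L\sqrt{2\ln n}/\sqrt k$. For $(\ln n)^{3/2}\le k\le n$ this is optimal up to the additive constant, even among randomized methods. The results concern oracle calls only: an iteration is much more expensive than a mirror step.

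*Keywords:* Nonsmooth convex minimization; Mirror descent; Cutting planes; Log-concave measures; Oracle complexity

## 1. Introduction

We study the problem

$$\text{(P)}\qquad f^*=\min\{f(x):x\in X\}$$

under the following standing hypotheses.

**Assumption A.**

(a) $X\subseteq\mathbb R^n$ is nonempty, closed and convex.

(b) $f:X\to\mathbb R$ is convex and has a minimizer $x^*$.

(c) At any $x\in X$, an oracle returns $f(x)$ and a subgradient $f'(x)$ with $\|f'(x)\|_*\le L$. Here $L>0$ is known and $\|\cdot\|_*$ is dual to a fixed norm $\|\cdot\|$.

The classical tool for (P) in high dimension is the mirror descent algorithm of Nemirovski and Yudin [15]. Let $\psi$ be $\sigma$-strongly convex on $X$, with Bregman distance $B_\psi$. Beck and Teboulle [2, Theorem 4.2] proved that stepsizes tuned to the horizon $k$ give

$$\min_{s\le k}f(x^s)-f^*\le L\sqrt{\frac{2B_\psi(x^*,x^1)}{\sigma k}}.\tag{1.1}$$

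On the unit simplex $\Delta_n$ with the $\ell_1$ norm, the entropy turns this into $L\sqrt{2\ln n/k}$ [2, Theorem 5.1]. The classical lower bounds in this geometry have order $L/\sqrt k$; see [3,15], and [5] for randomized methods. To our knowledge, neither (1.1) nor a cutting-plane method was known to close this logarithmic gap. At $k=n$, for instance, the known bounds leave the error between the orders $L/\sqrt n$ and $L\sqrt{\ln n/n}$.

Recent work goes beyond mirror descent in other settings. Bullins et al. [6], Martínez-Rubio and Guzmán [14] and Loginov et al. [13] obtain faster rates, optimal up to logarithms, on an $\ell_p$ ball when $f$ is Lipschitz in $\ell_q$ and $p<\min\{q,2\}$. The last two papers combine deep cuts with Gaussian averages of optimizers, and we follow them in using deep cuts and averaged queries. For the Euclidean ball, Rodomanov and Nesterov [18] and Obozov and Gasnikov [16] connect the subgradient and cutting-plane rates. These results do not improve the bound on the simplex in its own norm. Our target, $\ln(n/k)$, is suggested by Dadush, Jiang and Reis [7], who obtain such logarithms in discrepancy theory by running mirror descent from exponentially many starting points.

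Section 2 recasts (1.1) as a statement about localization. Section 3 defines the new method, and Section 4 proves the main estimate, which includes (1.1). Section 5 applies it to the simplex and the spectrahedron. Section 6 gives the lower bounds on the simplex. In particular, it shows that for $(\ln n)^{3/2}\le k\le n$ the minimax error is

$$\frac{L}{\sqrt k}\Big(\sqrt{2\ln(n/k)}+O(1)\Big).$$

Throughout, $|\cdot|$ is the Euclidean norm and $t_+=\max\{t,0\}$.

## 2. Mirror descent as a localization method

Fix $\varepsilon>0$ and let $K_1=X$. At step $s$, choose $x^s\in K_s$ and put

$$K_{s+1}=\{x\in K_s:\langle f'(x^s),x-x^s\rangle\le-\varepsilon\}.\tag{2.1}$$

By the subgradient inequality, $x^*$ survives every cut made at a point with $f(x^s)-f^*>\varepsilon$.

**Example 1.** Let $x^s$ minimize $B_\psi(\cdot,x^1)$ over $K_s$, in the spirit of the level methods in [4,14]. Then $\|x^{s+1}-x^s\|\ge\varepsilon/L$, so the minimal value grows by at least $\sigma\varepsilon^2/(2L^2)$ per step. It cannot exceed $B_\psi(x^*,x^1)$ while $x^*$ survives. This gives the rate (1.1).

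The center of gravity method instead chooses the centroid of $K_s$ and measures progress by volume. Volumes of enlarged localization sets have also been used in contextual search [12]. We now construct a potential that gains from strong convexity and from volume at the same time.

## 3. Averaged nonlinear projections

Fix $\beta>0$ and an integer $d\ge0$. A *kernel* is a continuous, jointly convex function $\Psi:X\times\mathbb R^d\to\mathbb R$ such that every $\Psi(\cdot,y)$ is $\sigma$-strongly convex with respect to $\|\cdot\|$. For nonempty closed convex $K\subseteq X$, define

$$\varphi_K(y)=\min_{x\in K}\Psi(x,y),\qquad p_K(y)=\operatorname*{argmin}_{x\in K}\Psi(x,y),\qquad Z(K)=\int_{\mathbb R^d}e^{-\beta\varphi_K(y)}\,dy.$$

We require $Z(X)<\infty$ and set $Z(\emptyset)=0$. When $d=0$, integration means evaluation. The function $Z$ is monotone under inclusion, and strong convexity gives

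$$\Psi(x,y)\ge\varphi_K(y)+\tfrac\sigma2\|x-p_K(y)\|^2\qquad(x\in K).\tag{3.1}$$

The function $\varphi_K$ is finite and convex, hence continuous. By (3.1), $p_K$ is continuous too. Let $Y$ have the log-concave density $e^{-\beta\varphi_K}/Z(K)$, and define the *center*

$$c(K)=\mathbf E\,p_K(Y).$$

The next result shows that the center exists, and therefore lies in $K$. It adapts a standard proof of Grünbaum's inequality [10].

**Proposition 3.1.** *Let $\ell$ be affine, $S=\ell(p_K(Y))$ and $H(u)=Z(K\cap\{\ell\ge u\})/Z(K)$. Then:*

(a) *$H$ is nonincreasing and log-concave, and $\mathbf P(S\ge u)\le H(u)$.*

(b) *$S$ is integrable and $H(\mathbf ES)\ge1/e$.*

**Proof.** (a) Monotonicity is clear. The function

$$(u,y)\mapsto\inf\{\Psi(x,y):x\in K,\ \ell(x)\ge u\}$$

is convex. Marginals of log-concave functions are log-concave by Prékopa's theorem [17], so $H$ is log-concave. The infimum equals $\varphi_K(y)$ whenever $\ell(p_K(y))\ge u$, which gives the inequality.

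(b) By (3.1) and dominated convergence, $H(u)\to0$ as $u\to\infty$. Log-concavity makes this decay exponential. The same argument applies to $-\ell$, so $S$ is integrable.

Put $G(u)=\mathbf P(S\ge u)$. Since $\mathbf P(G(S)\le t)\le t$ for $t\in[0,1]$, Jensen's inequality yields

$$\ln H(\mathbf ES)\ge\mathbf E\ln H(S)\ge\mathbf E\ln G(S)\ge\int_0^1\ln t\,dt=-1.\qquad\square$$

**The averaged projection algorithm (APA).** Choose $\Psi$, $\beta$ and $\kappa\in(0,1/10]$, and set

$$\varepsilon=\frac{\kappa L}{\sqrt{\beta\sigma}}.$$

Starting from $K_1=X$, query $x^s=c(K_s)$ and form $K_{s+1}$ by (2.1). Stop if this set is empty.

If APA stops before step $k$, minima over $s\le k$ refer to the points already generated.

## 4. Convergence analysis

The role of the initial Bregman distance is played by

$$R_\beta(x^*)=\frac1\beta\ln\frac{Z(X)}{Z(\{x^*\})}.$$

The analysis rests on a contraction of $Z$ whose exponent is asymptotic to $\kappa^2/2$ as $\kappa\to0$. This is what preserves the constant in (1.1).

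**Lemma 4.1.** *Let $K\subseteq X$ be nonempty, closed and convex. Let $\|g\|_*\le L$ and $K'=\{x\in K:\langle g,x-c(K)\rangle\le-\varepsilon\}$. Then*

$$Z(K')<Z(K)\exp\Big(-\frac{\kappa^2}{2(1+3\kappa)}\Big).$$

**Proof.** Use Proposition 3.1 with

$$\ell(x)=\frac{\sqrt{\beta\sigma}}{L}\big(\langle g,x-c(K)\rangle+\varepsilon\big).$$

Then $\mathbf ES=\kappa$ and $K'=K\cap\{\ell\le0\}$. By (3.1),

$$\beta\Psi(x,y)\ge\beta\varphi_K(y)+\tfrac12\big(\ell(x)-\ell(p_K(y))\big)^2\qquad(x\in K).$$

With $T=S_+$ and $\delta=\mathbf E(1-e^{-T^2/2})$, it follows that

$$\frac{Z(K')}{Z(K)}\le1-\delta,\qquad H(u)\le\mathbf E\,e^{-(u-S)_+^2/2}.\tag{4.1}$$

It suffices to prove $2\delta(1+3\kappa)\ge\kappa^2$. We may therefore assume $\delta\le\kappa^2/2\le0.005$.

We first bound the tail of $T$. Markov's inequality gives

$$\mathbf P(T\ge1)\le\frac{\delta}{1-e^{-1/2}}<0.013.$$

By (4.1), $H(4)\le e^{-9/2}+0.013<e^{-11/3}$. On the other hand, $H(0)\ge H(\kappa)\ge e^{-1}$. Concavity of $\ln H$ then gives $H(u)\le e^{-1-2u/3}$ for $u\ge4$. For $1\le u\le4$ we have $0.013\le e^{-1-2u/3}$. Thus

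$$\mathbf P(T\ge u)\le e^{-1-2u/3}\qquad(u\ge1),$$

and

$$\mathbf E\big[T^2(1+T^2/2)\big]\le\frac32+\int_0^\infty(2u+2u^3)e^{-1-2u/3}\,du=\frac32+\frac{261}{4e}<36.$$

Now put $V=T^2/(1+T^2/2)$. The inequality $1-e^{-t}\ge t/(1+t)$ for $t\ge0$ shows that $\mathbf EV\le2\delta\le\kappa^2$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbf ET^2\le\big(\mathbf EV\cdot\mathbf E[T^2(1+T^2/2)]\big)^{1/2}\le6\kappa$$

and

$$\kappa^2\le(\mathbf ET)^2\le\mathbf EV\cdot\mathbf E(1+T^2/2)\le2\delta(1+3\kappa).\qquad\square$$

**Theorem 4.1.** *Under Assumption A, APA satisfies $\min_{s\le k}f(x^s)-f^*\le\varepsilon$ for every integer $k\ge1$ with*

$$k\ge(1+3\kappa)\frac{2L^2R_\beta(x^*)}{\sigma\varepsilon^2}=\frac{2(1+3\kappa)}{\kappa^2}\,\beta R_\beta(x^*).\tag{4.2}$$

**Proof.** Otherwise $x^*$ survives all $k$ cuts, and Lemma 4.1 gives

$$Z(\{x^*\})\le Z(K_{k+1})<Z(X)\exp\Big(-\frac{k\kappa^2}{2(1+3\kappa)}\Big).$$

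This contradicts (4.2). $\square$

Tuning $\kappa$ to the horizon gives the main estimate.

**Theorem 4.2.** *Suppose Assumption A holds. Let $D>0$ satisfy $D\ge R_\beta(x^*)$, and suppose $q:=\sqrt{2\beta D/k}\le1/12$. Then APA with $\kappa=q(1+2q)$ satisfies*

$$\min_{s\le k}f(x^s)-f^*\le(1+2q)\,L\sqrt{\frac{2D}{\sigma k}}.\tag{4.3}$$

**Proof.** We have $\kappa\le1/10$ and $(1+2q)^2\ge1+3q+6q^2=1+3\kappa$. Hence $\kappa^2\ge q^2(1+3\kappa)$, which implies (4.2). The right side of (4.3) equals $\varepsilon$. $\square$

For $d=0$ and $\Psi=B_\psi(\cdot,x^1)$, with $\psi$ continuous on $X$, we have $R_\beta(x^*)=B_\psi(x^*,x^1)$ for every $\beta$. Letting $\beta\to0$ in (4.3) recovers (1.1), including its constant.

To do better, we move a quadratic part of the mirror map into the integration variable. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. For compact convex $C$, the Gaussian width and the Wills functional are

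$$w(C)=\mathbf E\max_{x\in C}\langle\xi,x\rangle,\qquad W(C)=\mathbf E\exp\max_{x\in C}\big(\langle\xi,x\rangle-\tfrac12|x|^2\big).$$

We use the inequality $\ln W(C)\le w(C)$; see Vitale [19].

**Proposition 4.1.** *Let $X$ be compact and let $\psi$ be continuous and convex on $X$, with $\Omega=\max_X\psi-\min_X\psi$. Suppose $\lambda>0$ and $\psi+\frac\lambda2|\cdot|^2$ is $\sigma$-strongly convex with respect to $\|\cdot\|$. Then*

$$\Psi(x,y)=\psi(x)+\tfrac\lambda2|x-y|^2$$

*is a kernel with $d=n$, and*

$$R_\beta(x^*)\le\Omega+\frac1\beta\ln W\big(\sqrt{\beta\lambda}\,X\big)\le\Omega+w(X)\sqrt{\lambda/\beta}.\tag{4.4}$$

**Proof.** The convexity requirements are immediate. Put $a=\sqrt{\beta\lambda}$ and substitute $z=ay$. Then

$$Z(X)\le e^{-\beta\min\psi}a^{-n}\int e^{-\operatorname{dist}(z,aX)^2/2}\,dz=e^{-\beta\min\psi}a^{-n}(2\pi)^{n/2}W(aX),$$

whereas $Z(\{x^*\})=e^{-\beta\psi(x^*)}a^{-n}(2\pi)^{n/2}$. Taking the ratio proves the claim. $\square$

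**Corollary 4.1.** *Under Assumption A and the hypotheses of Proposition 4.1, for every $k\ge1$ the parameters of APA can be chosen so that*

$$\min_{s\le k}f(x^s)-f^*\le L\sqrt{\frac{2.6\,\Omega}{\sigma k}}+\frac{26\,L\,w(X)}{k}\sqrt{\frac\lambda\sigma}.$$

**Proof.** Assume $X$ is not a single point, and call the two terms $a$ and $b$. Take $\kappa=1/10$, and choose $\beta$ so that $\varepsilon=a+b$. By (4.4), condition (4.2) follows from $a^2/\varepsilon^2+b/\varepsilon\le1$, which holds. $\square$

Thus the quadratic part of a mirror map is paid for at the rate $1/k$. For a Euclidean-Lipschitz objective on the unit $\ell_1$ ball, the choice $\psi=0$, $\lambda=\sigma=1$ gives the error $26L\sqrt{2\ln(2n)}/k$. This removes a factor $\sqrt{\ln(2k)}$ from the Steiner-point estimate of [13].

## 5. Application: minimization over the unit simplex

Let $X=\Delta_n=\{x\ge0:\sum_jx_j=1\}$ with $n\ge2$ and $\|\cdot\|=\|\cdot\|_1$. We keep only the curvature of the entropy that the quadratic term does not supply. Define

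$$h_\lambda(t)=\begin{cases}t\ln(\lambda t)-\lambda t^2/2,&0\le t\le1/\lambda,\\-1/(2\lambda),&t\ge1/\lambda,\end{cases}\qquad\psi_\lambda(x)=\sum_{j=1}^nh_\lambda(x_j),$$

with $0\ln0=0$. A related separation of large and small coordinates appears in [14].

**Proposition 5.1.**

(a) *The function $\psi_\lambda$ satisfies the hypotheses of Proposition 4.1 with $\sigma=1$ and $\Omega\le\ln(1+n/\lambda)$.*

(b) *For $\lambda=\beta\le n$, we have $\sqrt{2R_\beta(x^*)}\le\sqrt{2\ln(1+n/\beta)}+1$.*

(c) *For every $\lambda=\beta>0$, we have $\beta R_\beta(x^*)\le2n+n\ln(1+\beta/n)$.*

**Proof.** (a) The function $h_\lambda$ is continuously differentiable on $(0,\infty)$, with $h_\lambda''(t)=(1/t-\lambda)_+$. Hence both $h_\lambda$ and $h_\lambda(t)+\lambda t^2/2-t\ln t$ are convex. The function $\sum_jx_j\ln x_j$ is $1$-strongly convex on $\Delta_n$ for the $\ell_1$ norm [2, Proposition 5.1], so $\sigma=1$ is admissible.

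Next, $h_\lambda\le0$, and Jensen's inequality gives $\psi_\lambda\ge nh_\lambda(1/n)$. Thus $\Omega\le\ln(n/\lambda)+\lambda/(2n)$ if $\lambda\le n$, and $\Omega\le n/(2\lambda)$ otherwise. Both bounds are at most $\ln(1+n/\lambda)$, because $\ln(1+t)\ge t/2$ on $[0,1]$.

(b), (c) For $\tau>0$ and $x\in\beta\Delta_n$,

$$\langle\xi,x\rangle-\tfrac12|x|^2\le\tau\beta+\tfrac12\sum_j(\xi_j-\tau)_+^2.$$

Direct integration gives $\mathbf Ee^{(\xi_j-\tau)_+^2/2}\le1+e^{-\tau^2/2}/(\tau\sqrt{2\pi})$. With $m=\ln(1+n/\beta)$, inequality (4.4) therefore yields

$$R_\beta(x^*)\le m+\tau+\frac n\beta\ln\Big(1+\frac{e^{-\tau^2/2}}{\tau\sqrt{2\pi}}\Big).$$

If $\beta\le n$, take $\tau=\sqrt{2m}>1$. The last term is then at most $1/2$, and $m+\sqrt{2m}+1/2=(\sqrt{2m}+1)^2/2$. This proves (b). For (c), take $\tau=n/\beta$ and use $m\le n/\beta$. $\square$

**Theorem 5.1.** *Suppose Assumption A holds on $\Delta_n$ with the $\ell_1$ norm. For each $k\ge1$, APA can be run with parameters depending only on $n,k,L$ so that*

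$$\min_{s\le k}f(x^s)-f^*\le\begin{cases}L\,\dfrac{\sqrt{2\ln(n/k)}+7}{\sqrt k},&k\le n,\\[2ex]\dfrac{32L}{\sqrt n}\,e^{-k/(520n)},&k\ge n.\end{cases}$$

**Proof.** Use the kernel of Proposition 4.1 with $\psi=\psi_\lambda$ and $\lambda=\beta$.

For $k\le n$, put

$$A=\sqrt{2\ln(n/k)},\qquad a=A+7,\qquad\kappa=\frac2{3a},\qquad\beta=\frac{4k}{9a^4}.$$

Then $\kappa\le1/10$, $\beta\le n$ and $\varepsilon=La/\sqrt k$. Also $1+n/\beta\le e\,a^4e^{A^2/2}$, so

$$2\ln(1+n/\beta)\le A^2+2+8\ln(A+7)\le(A+5)^2=(a-2)^2.$$

Proposition 5.1(b) now gives

$$2(1+3\kappa)R_\beta(x^*)\le(1+2/a)(a-1)^2\le a^2,$$

which is (4.2).

For $n\le k<780n$, the bound $7L/\sqrt n$ just obtained after $n$ calls suffices.

For $k\ge780n$, take $\kappa=1/10$ and $\beta=ne^{k/(260n)-3}\ge n$. Proposition 5.1(c) gives $\beta R_\beta(x^*)\le k/260$, which is again (4.2). Here $\varepsilon=L/(10\sqrt\beta)$ is below the stated bound. $\square$

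The same kernel applies to matrices. The entropic estimate there is also $L\sqrt{2\ln n/k}$, and the following bound has a smaller logarithm when $k>n$.

**Corollary 5.1.** *Let $X$ be the set of real symmetric positive semidefinite $n\times n$ matrices of trace one. Suppose Assumption A holds for the trace norm. For $1\le k\le n^2$, APA can be tuned to have error at most $L(\sqrt{2\ln(n^2/k)}+7)/\sqrt k$.*

**Proof.** Use $\psi(U)=\operatorname{tr}h_\lambda(U)$, the Frobenius norm as $|\cdot|$, and $\lambda=\beta/n$. The trace of a convex function of $U$ is convex. By the quantum Pinsker inequality, $\operatorname{tr}U\ln U$ is $1$-strongly convex on $X$ for the trace norm. Hence Proposition 5.1(a) carries over.

For unit vectors, $|uu^{\mathsf T}-vv^{\mathsf T}|^2\le2|u-v|^2$, so the Sudakov–Fernique inequality gives $w(X)\le\sqrt{2n}$. By (4.4),

$$R_\beta(x^*)\le m+\sqrt2,\qquad m=\ln(1+n^2/\beta).$$

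For $\beta\le n^2$, this is at most $(\sqrt{2m}+1)^2/2$. The first case of the preceding proof now applies with $n^2$ in place of $n$. $\square$

## 6. Lower bounds on the unit simplex

Normalize $L=1$. Let $\mathcal E(n,k)$ be the infimum of the errors that a deterministic method with $k$ oracle calls can guarantee. The guarantee must hold for every objective and oracle satisfying Assumption A on $\Delta_n$ with the $\ell_1$ norm. The output may be any point of $\Delta_n$. Define $\mathcal E_{\rm r}(n,k)$ likewise for randomized methods that succeed with probability at least $1/2$ on each instance.

Clearly $\mathcal E_{\rm r}\le\mathcal E$. Both are nondecreasing in $n$, as one sees by composing an objective with the map that merges the extra coordinates into one. To prove $\mathcal E_{\rm r}\ge\varepsilon$, it suffices to give a random instance on which every deterministic method has error at least $\varepsilon$ with probability greater than $1/2$.

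We begin with a leave-one-out argument of the type used in [8].

**Lemma 6.1.** *Let $F_1,\dots,F_M$ be independent random convex functions, each drawn from a finite family with fixed subgradient selections. Let the oracle for $F=\max_iF_i$ use the least maximizing index. Suppose $\mathbf P(F_i(x)<u)\le p$ for all $i$ and $x$. Then the output $\hat x$ of a deterministic method with at most $k<M$ calls satisfies*

$$\mathbf P(F(\hat x)<u)\le\frac{Mp}{M-k}.$$

**Proof.** The case $M=1$ is trivial. Otherwise, let $\hat x^i$ be the output of the method on $\max_{j\ne i}F_j$. It is independent of $F_i$, so $\mathbf P(F_i(\hat x^i)<u)\le p$.

If the run on $F$ never uses index $i$, the two runs coincide. Hence $F(\hat x)<u$ implies $F_i(\hat x^i)<u$ for at least $M-k$ indices. Apply Markov's inequality to the number of such indices. $\square$

Random sign matrices were used in [11] to bound a restricted class of methods, and the convex hulls of their columns are studied in [9]. We truncate the corresponding linear forms, which allows the use of only slightly more than $k$ rows.

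**Proposition 6.1.** *If $36\le A\le\sqrt k/2$ and $n\ge ke^{A^2/2}$, then*

$$\mathcal E_{\rm r}(n,k)\ge\frac{A-A^3/k-9}{\sqrt k}.$$

**Proof.** We may assume $n=\lceil ke^{A^2/2}\rceil$. Set

$$M=k+\lceil k/A\rceil,\qquad r=kA,\qquad b=A-A^3/k-7,\qquad\theta=b/\sqrt M.$$

Then $M\le k(1+2/A)$, $M+1\le2k$, $3A/4-7\le b\le A$ and $0<\theta\le1/2$.

Draw independent uniform vectors $a^1,\dots,a^n\in\{-1,1\}^M$. Let $F=\max_iF_i$, where

$$F_i(x)=\sum_{j=1}^n\Big(-a_i^j\min\{x_j,1/r\}+(x_j-1/r)_+\Big).$$

Each summand is convex with slopes in $\{-1,1\}$. We use right derivatives as subgradients.

*Step 1: the value at the output.* For $x\in\Delta_n$ we have $\sum_j\min\{x_j,1/r\}^2\le1/r$. Hoeffding's inequality gives $\mathbf P(F_i(x)<-k^{-1/2})\le e^{-A/2}$. By Lemma 6.1,

$$\mathbf P\big(F(\hat x)<-k^{-1/2}\big)\le(A+1)e^{-A/2}<1/10.\tag{6.1}$$

*Step 2: a tail estimate.* We claim that, for $v\in\Delta_M$ and uniform $a\in\{-1,1\}^M$,

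$$\mathbf P(\langle v,a\rangle\ge\theta)\ge\rho:=\tfrac1{24}\exp(-b^2/2-b^4/k-6b).\tag{6.2}$$

Let $\mathbf Q$ be the law under which the signs are independent with mean $\theta$. The fourth central moment of each sign, divided by its squared variance, is $(1+3\theta^2)/(1-\theta^2)\le3$. Hence the centered variable $U=\langle v,a\rangle-\theta$ satisfies $\mathbf E_{\mathbf Q}U^4\le3(\mathbf E_{\mathbf Q}U^2)^2$. Hölder's inequality gives $(\mathbf E_{\mathbf Q}|U|)^2\ge\mathbf E_{\mathbf Q}U^2/3$. Therefore

$$\mathbf Q(U\ge0)\ge\frac{(\mathbf E_{\mathbf Q}U_+)^2}{\mathbf E_{\mathbf Q}U^2}\ge\frac1{12}.$$

Under $\mathbf Q$, the log-likelihood ratio $\Lambda=\sum_i\ln(1+\theta a_i)$ has mean

$$M\sum_{l\ge1}\frac{\theta^{2l}}{2l(2l-1)}\le\frac{b^2}2+\frac{b^4}k$$

and variance $M(1-\theta^2)\operatorname{artanh}^2\theta\le4b^2/3$. By Chebyshev's inequality, it exceeds its mean by more than $6b$ with probability at most $1/27$. Since $1/12-1/27\ge1/24$ and $d\mathbf P=e^{-\Lambda}d\mathbf Q$, the claim follows.

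Expanding $A^2/2=(b+7+A^3/k)^2/2$ gives $A^2/2\ge b^2/2+7b+b^4/k$. Consequently $n\rho\ge ke^b/24$.

*Step 3: the optimal value.* We use Vapnik's relative deviation inequality [1]. For a class of sets $\mathcal C$ with growth function $\Pi$, and the empirical measure $P_n$ of $n$ independent samples from $P$, it states that

$$\mathbf P\Big(\exists C\in\mathcal C:\ P(C)-P_n(C)>\eta\sqrt{P(C)}\Big)\le4\Pi(2n)e^{-\eta^2n/4}.$$

For closed halfspaces in $\mathbb R^M$, Sauer's lemma gives

$$\Pi(2n)\le\Big(\frac{2en}{M+1}\Big)^{M+1}\le e^{k(A^2+6)}.$$

With $\eta=\sqrt\rho/2$, the failure probability is at most

$$4\exp\big(k(A^2+6)-ke^b/384\big)<1/10,$$

because $b\ge3A/4-7$ and $A\ge36$.

Outside this event, (6.2) shows that for every $v\in\Delta_M$, at least $n\rho/2\ge r$ columns satisfy $\langle v,a^j\rangle\ge\theta$. The uniform distribution on those columns belongs to $\{x\in\Delta_n:\max_jx_j\le1/r\}$. By the minimax theorem, a single $x$ in this set satisfies $\sum_jx_ja_i^j\ge\theta$ for all $i$. Thus $\min F\le-\theta$.

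Together with (6.1), this shows that with probability at least $4/5$ the error is at least

$$\theta-\frac1{\sqrt k}\ge\frac{b(1-1/A)-1}{\sqrt k}\ge\frac{b-2}{\sqrt k}.\qquad\square$$

For the remaining regimes we use the classical nested-cube construction [5,15]. We include a proof for the present model.

**Proposition 6.2.** *For $n\ge2$ and $k\ge1$, we have $\mathcal E_{\rm r}(n,k)\ge\frac23\,n^{-1/2}\,200^{-1-16k/n}$.*

**Proof.** Choose a power of two $N$ with $2N\le n<4N$, and work on $\Delta_{2N}$. Write $x=(x',x'')$ and $z=\mathsf H(x'-x'')$, where $\mathsf H$ is an $N\times N$ Hadamard matrix. Each $z_i$ is a linear form in $x$ with coefficients $\pm1$. Every $z$ with $\|z\|_\infty\le N^{-1/2}$ is attained, since $\|\mathsf H^{-1}z\|_1\le|z|\le1$.

Let $J=\lceil4k/N\rceil$ and $\delta_l=N^{-1/2}100^{-l}$. Draw $\omega^1,\dots,\omega^J$ independently and uniformly from $\{0,2,\dots,30\}^N$. Define

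$$c^l=\sum_{j\le l}\delta_j\omega^j,\qquad f_l=2^{-l}\big(\|z-c^l\|_\infty-\delta_l/3\big),\qquad f=\max_{1\le l\le J}f_l.$$

The oracle uses the least maximizing level, and then the least maximizing coordinate. For $0\le j<l$ we have $\|c^l-c^j\|_\infty<\delta_j/3$. Hence $c^J$ is attained and $f^*\le0$.

If $\|z-c^j\|_\infty\ge\delta_j$, then for every $l>j$,

$$f_l<2^{-j-1}\big(\|z-c^j\|_\infty+\delta_j/3\big)\le f_j.$$

Say that a point *passes level $l$* if $\|z-c^j\|_\infty<\delta_j$ for all $j\le l$. At a point that does not pass level $l$, the oracle answer depends only on $\omega^1,\dots,\omega^l$, and $f\ge\frac23N^{-1/2}200^{-J}$.

Count the output as query $k+1$. Let $T_l$ be the index of the first query passing level $l$, with $T_0=1$ and $T_l=\infty$ if there is none. Call level $l$ *fast* if $T_l\le k+1$ and $T_l-T_{l-1}\le N/2$.

Condition on $\omega^1,\dots,\omega^{l-1}$. This determines $T_{l-1}$ and the queries up to that time. Until $T_l$, the run can be simulated with an oracle for $\max_i|z_i-c_i^l|$, which also detects passage. These $N$ pieces are independent, and at a fixed point each is below $\delta_l$ with probability at most $1/16$. Lemma 6.1, with $\lfloor N/2\rfloor$ calls, shows that level $l$ is fast with probability at most $1/8$.

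If $T_J\le k+1$, at least $J/2$ levels are fast. By Markov's inequality, this has probability at most $1/4$. Finally, $J\le1+16k/n$ and $N\le n$. $\square$

**Theorem 6.1.** *Let $n\ge2$.*

(a) *If $(\ln n)^{3/2}\le k\le n$, then*

$$\frac{\sqrt{2\ln(n/k)}-36}{\sqrt k}\le\mathcal E_{\rm r}(n,k)\le\mathcal E(n,k)\le\frac{\sqrt{2\ln(n/k)}+7}{\sqrt k}.$$

(b) *If $1\le k\le n$, both errors are within absolute constant factors of $\min\{1,\sqrt{\ln(en/k)/k}\}$.*

(c) *If $k\ge n$, both errors lie between $c\,n^{-1/2}e^{-Ck/n}$ and $32\,n^{-1/2}e^{-k/(520n)}$, where $c,C>0$ are absolute constants.*

**Proof.** The upper bounds follow from Theorem 5.1 and the trivial bound $\mathcal E\le2$.

(a) Put $A=\sqrt{2\ln(n/k)}$. There is nothing to prove if $A<36$. Otherwise $A^3\le3k$, hence $4A^2\le k$, and Proposition 6.1 gives $\mathcal E_{\rm r}\ge(A-12)/\sqrt k$.

(b) Put $A=\min\{\sqrt{2\ln(n/k)},\sqrt k/2\}$. If $A\ge36$, Proposition 6.1 gives $\mathcal E_{\rm r}\ge A/(2\sqrt k)$, which has the required order. If $A<36$, the required order is $1/\sqrt k$. It follows from Proposition 6.2 in dimension $\max\{k,2\}$ and monotonicity in $n$.

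(c) The lower bound is Proposition 6.2. $\square$

For fixed $0<\gamma<1$ and $k=\lfloor n^\gamma\rfloor$, the ratio of the minimax error to the entropic estimate $\sqrt{2\ln n/k}$ therefore tends to $\sqrt{1-\gamma}$. For $k=n^{1-o(1)}\le n$, the ratio tends to zero.

## 7. Concluding remarks and further applications

Theorem 4.2 extends the mirror descent estimate from a single mirror map to a jointly convex family of them. On the simplex, it gives the sharp leading term of the minimax error whenever $(\ln n)^{3/2}\le k$ and $n/k\to\infty$. Several matters remain.

- APA stores all cuts, and its center is an expectation under a log-concave law. We have not analyzed the arithmetic cost. It would be useful to attain Theorem 5.1 with inexpensive iterations.
- The additive constant $7$ is not optimized. For $k\le n$, the bound is numerically below the entropic one only when $n$ is very large.
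- We have not proved a lower bound matching Corollary 5.1 on the spectrahedron.
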